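\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sdp}{\operatorname{sdp}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{The worst-case accuracy of SDP relaxations\\for permutation synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the standard semidefinite programming (SDP) relaxation of permutation synchronization can lose on arbitrary data, in terms of the number $N$ of images alone. If the relaxation has value $1-\varepsilon$, an entropy-regularized rounding finds a cycle-consistent matching that keeps a $1-O(\sqrt{\varepsilon}\log^{1/4}N)$ fraction of the correspondences. Conversely, we construct instances with $\varepsilon=(\log N)^{-1/2+o(1)}$ on which every such matching keeps a vanishing fraction. Earlier results placed this threshold only between $1/\log N$ and $\exp(-\Omega(\sqrt{\log\log N}))$. Beyond the threshold, at SDP value $e^{-\lambda}$, the worst-case fraction is $\exp(-\lambda(\log N)^{1/2+o(1)})$ for $\lambda\le2$ and $\exp(-\Theta(\sqrt{\lambda\log N}))$ for $2\le\lambda\le\log N$. The results extend to unique games over any alphabet. There they give integrality gaps that are nearly opt}imal in the instance size, and they rule out hardness with constant completeness and polynomially small soundness unless $\mathrm P=\mathrm{NP}$.
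\end{abstract}

\section{Introduction}

Multi-image matching asks which keypoints, detected separately in $N$ images, are views of the same physical point. The input is a collection of pairwise matchings $Q^{(i,j)}$, some of them wrong. Permutation synchronization seeks assignments $P^{(i)}$ of keypoints to a common registry such that
\[
Q^{(i,j)}\approx P^{(i)}P^{(j)\top}.
\]
The usual convex approach replaces these products by the blocks of a positive semidefinite matrix with identity diagonal blocks. Lindsey and Shi \cite{LS} call this the \emph{strong SDP}. They use the von Neumann entropy to solve it at scale, and they prove that this regularization selects the ground truth when the data are uncorrupted. For corrupted data, their evidence is experimental.

We study the question on which every rounding procedure depends: given the value of the SDP, how good must the best actual matching be? Two features of the application make this difficult:
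\begin{itemize}
\item \textbf{Many keypoints}: The number $K$ of keypoints per image often exceeds $N$, so a guarantee should not deteriorate with $K$.
\item \textbf{Unmodeled errors}: The viewing graph may be poorly connected, and wrong matches may be correlated.
\end{itemize}

\subsection{Related Work}

Recovery guarantees for permutation synchronization assume random corruption \cite{CGH,Ling,HL}, or else conditions on the spectral gap or short cycles of the viewing graph \cite{HG,LSL}. Cai and Lindsey \cite{CL} analyze the solution of the regularized SDP, as opposed to its distance from the combinatorial problem.

Worst-case results come from the closely related theory of unique games \cite{Khot}. At value $1-\varepsilon$, the algorithms of \cite{CMM} achieve $1-O(\sqrt{\varepsilon\log K})$ and roughly $K^{-\varepsilon/(2-\varepsilon)}$. Those of \cite{Tre,GT} do not depend on $K$ but need $\varepsilon=O(1/\log N)$. For $K\ge N$, all of these guarantees therefore have threshold $1/\log N$ and are at best polynomially small at constant $\varepsilon$. Better guarantees are available in subexponential time \cite{ABS,Ste}.

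In the other direction, the integrality gaps of Khot and Vishnoi \cite{KV} have a small optimum at $\varepsilon=O(1/\log\log N)$. The short code \cite{Short} improves this to $\varepsilon=\exp(-\Omega(\sqrt{\log\log N}))$; see also \cite{KM}. To our knowledge, no such instance with $\varepsilon=(\log N)^{-\Omega(1)}$ was known. Proofs of the Unique Games and 2-to-1 Conjectures were recently announced \cite{UGT,TwoOne}. Their statements concern constant parameters.

\subsection{Our Contributions}

\begin{itemize}
\item We construct integrality gaps at $\varepsilon=(\log N)^{-1/2+o(1)}$. The main ingredient is a small family of hash functions that preserves the rank of moment matrices.
\item We show that the exponent $1/2$ is optimal. The rounding uses the regularized Goemans--Williamson-type (GW-type) SDP of \cite{LS}, whose solution has an entrywise nonnegative square root.
\item We determine the decay beyond the threshold, up to a constant factor in the exponent when the SDP value is at most $e^{-2}$.
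\item We obtain a polynomial-time algorithm that satisfies an $\exp(-O(\sqrt{\log N}))$ fraction of any unique game, or $d$-to-1 game with fixed $d$, of constant value.
\end{itemize}

Several ideas are borrowed. Traces of powers of a graph are used to find nonexpanding sets in \cite{ABS,Ste}. Rounding nonnegative vectors by correlated sampling comes from \cite{BHHRRS}, and Gaussian rounding at a cost of $\sqrt{\log K}$ from \cite{CMM}. Our instances follow the template of \cite{KV,Short}, including the use of hypercontractivity under limited independence. Our hash functions are those of Guruswami, Umans and Vadhan \cite{GUV}, applied in two levels (compare \cite{TU}). We analyze them by counting roots of a determinant with multiplicity, as in \cite{GK}.

\subsection{Outline}

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:main} states the theorems. Section \ref{sec:recovery} presents two recovery procedures, and Section \ref{sec:hard} constructs the hard instances. The appendices deduce the theorems.

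\section{Preliminaries}\label{sec:prelim}

Throughout, $N\ge16$, and $C$ denotes an absolute constant that may change between occurrences. Running times are in the real-number model, with convex programs treated as solved exactly.

\subsection{Partial permutation synchronization}

An \emph{instance} has $N$ images with $K$ keypoints each. Smaller images are padded with unmatched keypoints. We write $i(u)$ for the image of keypoint $u$, and $u\in i$ if $i(u)=i$. The data are a probability distribution on \emph{measurements} $(i,j,Q)$, where $i\ne j$ and $Q$ is a $K\times K$ partial permutation matrix, whose ones are called \emph{matches}. The distribution is invariant under $(i,j,Q)\mapsto(j,i,Q^\top)$. The instance is \emph{simple} if the distribution is uniform and each ordered pair has at most one measurement, as in \cite{LS}.

A \emph{track} is a set containing at most one keypoint from each image. A \emph{registration} $\cR$ is a partition of the keypoints into tracks. It \emph{keeps} a match if both ends lie in one track. A matrix $X$ is \emph{feasible} for the strong SDP if
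\begin{equation}\label{eq:strong}
X\succeq0,\qquad X^{(i,i)}=\mathbf I_K\quad(i=1,\dots,N).
\end{equation}
We then write $X_{uv}=\langle x_u,x_v\rangle$ with unit vectors $x_u$. Define
\[
\val(\cR)=\tfrac1K\,\E\,\#\{\text{matches of $Q$ kept by }\cR\},\qquad
\sdp(X)=\tfrac1K\,\E\,\langle Q,X^{(i,j)}\rangle .
\]
Their maxima satisfy $\opt\le\sdp\le1$. For full permutations, $\val$ is the fraction of matches kept. For partial permutations, unmatched keypoints count as losses in both quantities.

Let $W_{ij}$ be the probability that the measurement concerns $(i,j)$, and let $A_{uv}$ be the probability that it matches $u$ to $v$. Put $d_i=\sum_jW_{ij}$, which we may assume is positive, and
\[
\mu_u=\frac{d_{i(u)}}K,\qquad
\hat W_{ij}=\frac{W_{ij}}{\sqrt{d_id_j}},\qquad
\hat A_{uv}=\frac{A_{uv}}{\sqrt{d_{i(u)}d_{i(v)}}}.
\]
Both $d$ and $\mu$ are probability vectors, and $\|\hat A\|\le1$.

\subsection{Three tools}\label{sec:tools}

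\textbf{Domination.} A nonnegative matrix $B$ indexed by keypoints is \emph{dominated} by a matrix $B_0$ indexed by images if $\sum_{v\in j}B_{uv}\le(B_0)_{i(u)j}$ for all $u,j$. This relation is preserved by sums, products and limits. Since the measurements are partial permutations, $\hat A$ is dominated by $\hat W$.

\medskip\noindent\textbf{Trace inequalities.} For feasible $X$, define linear maps on symmetric matrices by
\[
\Psi(B)_{ij}=\frac1K\sum_{u\in i,\,v\in j}B_{uv}X_{uv},\qquad
\Theta(\sigma)_{uv}=\sigma_{i(u)i(v)}X_{uv}.
\]
Both preserve positive semidefiniteness, by the Schur product theorem. By \eqref{eq:strong} both send the identity to the identity, with $\Tr\Psi(B)=\Tr B/K$ and $\Tr\Theta(\sigma)=K\Tr\sigma$. Hence, for convex $\varphi$,
\begin{equation}\label{eq:jensen}
K\Tr\varphi(\Psi(B))\le\Tr\varphi(B),\qquad
\Tr\varphi(\Theta(\sigma))\le K\Tr\varphi(\sigma).
\end{equation}
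Indeed, Jensen's inequality gives $\varphi(\xi^\top\Psi(B)\xi)\le\xi^\top\Psi(\varphi(B))\xi$ for unit vectors $\xi$, and we sum over an eigenbasis of $\Psi(B)$. The same argument applies to $\Theta$.

\medskip\noindent\textbf{Correlated sampling.} Given distributions $p_u$, put $\alpha_{uv}=\int\sqrt{p_up_v}$. Rejection sampling from a shared sequence of proposals yields samples $s_u\sim p_u$ that differ with probability at most twice the total variation distance \cite{Hol}. Consequently
\begin{equation}\label{eq:corr}
\Pr(s_u\ne s_v)\le\sqrt{8(1-\alpha_{uv})},\qquad\Pr(s_u=s_v)\le\alpha_{uv}.
\end{equation}
With the uniform mixture of the $p_u$ as proposal, this takes expected polynomial time. For $p_u=\mathcal N(\theta x_u,\mathbf I)$ we have $\alpha_{uv}=\exp(-\theta^2|x_u-x_v|^2/8)$, so $\Pr(s_u\neq s_v)\le\theta|x_u-x_v|$.

\section{The reach of the strong SDP}\label{sec:main}

Both algorithms below run in expected polynomial time, and their guarantees do not involve $K$.

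\begin{thm}\label{thm:high}
Given a feasible $X$ with $\sdp(X)\ge1-\varepsilon$, where $\varepsilon>0$, Algorithm \ref{alg:entropic} returns a registration with
\[
\E\val(\cR)\ge1-C\sqrt\varepsilon\,(\log N)^{1/4}.
\]
\end{thm}

\begin{thm}\label{thm:low}
Let $\log\log N/\sqrt{\log N}\le\lambda\le\log N$. Given a feasible $X$ with $\sdp(X)\ge e^{-\lambda}$, Algorithm \ref{alg:greedy} returns a registration with
\[
\val(\cR)\ge\exp\big(-C\min(\lambda,\sqrt\lambda)\sqrt{\log N}\big).
\]
\end{thm}

Our main result is that the threshold in Theorem \ref{thm:high} and the decay in Theorem \ref{thm:low} are essentially the best possible.

\begin{thm}\label{thm:gap}
For all large $N$ and all $0<\lambda\le\log N$, there is a simple instance with full permutations, at most $N$ images and $K\le N$, such that $\sdp\ge e^{-\lambda}$ and
\[
\opt\le
\begin{cases}
C\exp\big(-\lambda(\log N)^{1/2-o(1)}\big),&\lambda\le2,\\[2pt]
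C\exp\big(-\sqrt{\lambda\log N}/C\big),&\lambda\ge2.
\end{cases}
\]
The $o(1)$ term depends only on $N$. The SDP solution can be taken entrywise nonnegative and such that $|x_u-x_v|^2$ satisfies the triangle inequality.
\end{thm}

In a \emph{unique game}, images are called variables, keypoints are called labels, and one seeks a single label for each variable so as to satisfy as many measurements as possible. The standard SDP has vectors $z_u$ that are orthogonal within each variable, with $\sum_{u\in i}|z_u|^2=1$. It imposes triangle inequalities on squared distances, the origin included, and maximizes $\sum_{u,v}A_{uv}\langle z_u,z_v\rangle$.

\begin{cor}\label{cor:ug}
The bounds of Theorems \ref{thm:high}--\ref{thm:gap} hold for unique games with $N$ variables and the standard SDP, with $\lambda\le\frac13\log N$ in Theorem \ref{thm:low}. The algorithms take time polynomial in the input size and $1/\varepsilon$. In particular, for fixed $c>0$ one can distinguish in polynomial time between value at least $c$ and value at most $\exp(-C_c\sqrt{\log N})$. The last statement also holds for $d$-to-1 games with fixed $d$.
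\end{cor}

\begin{rem}
Theorem \ref{thm:gap} limits what the relaxation can certify, and is not a hardness result for all algorithms. We do not know whether its $o(1)$ term can be removed. We also do not claim the nearly linear running time of the procedures in \cite{LS}.
\end{rem}

The proofs are completed in Appendices \ref{app:high}--\ref{app:ug}. The exponent $1/2$ arises in the same way on both sides. In the algorithms, diffusing for time $\beta$ costs $\log N/\beta$ and leaves about $e^{\beta\varepsilon}$ candidates per image. Choosing among them costs $\varepsilon\cdot\beta\varepsilon$, and the two costs balance at $\varepsilon\sqrt{\log N}$. In the hard instances, forcing a loss $D$ times that of the SDP requires $\log K\gtrsim D$ and $D$-wise independent functions on $K$ points. Such a function takes about $D^2$ bits to describe, and we construct a suitable noise using hardly more.

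\section{Recovery}\label{sec:recovery}

\subsection{Entropic recovery}

\subsubsection{The regularized problem}

Let $\rho$ solve
\begin{equation}\label{eq:reg}
\text{minimize}\ \ -\beta\Tr[\hat A\rho]+\Tr[\rho\log\rho]\qquad
\text{subject to}\ \ \rho\succeq0,\ \ \diag(\rho)=\mu .
\end{equation}
This is a weighted form of the regularized GW-type SDP. By the Gibbs variational principle, $\rho=\exp(\beta\hat A+\diag a)$ for some vector $a$, and the optimal value is $\langle a,\mu\rangle$. Since $\hat A$ is entrywise nonnegative, so is $\rho^{1/2}$.

Let $(U,V)$ be a random pair of keypoints with law $(\rho^{1/2})_{uv}^2$. Both marginals equal $\mu$. Write $I=i(U)$ and $J=i(V)$, and let $H$ denote Shannon entropy.

\begin{prop}\label{prop:entropy}
If $\sdp\ge1-\varepsilon$, then
\[
1-\Tr[\hat A\rho]\le\varepsilon+\beta^{-1}\log N\qquad\text{and}\qquad H(U\mid I,V)\le\beta\varepsilon .
\]
\end{prop}

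\begin{rem}
Problem \eqref{eq:reg} does not constrain keypoints of one image to be distinct. Nevertheless $V$ identifies $U$ within its image up to about $e^{\beta\varepsilon}$ possibilities.
\end{rem}

\begin{proof}
Let $\sigma=\exp(\beta\hat W+\diag b)$ solve \eqref{eq:reg} with $\hat W,d$ in place of $\hat A,\mu$. Its value is $\langle b,d\rangle$. Testing with $\sqrt d\sqrt d^{\top}$ shows that $\langle b,d\rangle\le-\beta$.

Take a feasible $X$ with $\sdp(X)\ge1-\varepsilon$. Then $\rho'=\Theta(\sigma)/K$ is feasible for \eqref{eq:reg}, and \eqref{eq:jensen} gives $\Tr[\rho'\log\rho']\le\Tr[\sigma\log\sigma]-\log K$. Since $\Psi(A)\le W$ entrywise and $\sigma_{ij}\le\sqrt{d_id_j}$,
\[
\Tr[\hat W\sigma]-\Tr[\hat A\rho']=\sum_{i,j}\frac{\sigma_{ij}}{\sqrt{d_id_j}}\big(W_{ij}-\Psi(A)_{ij}\big)\le1-\sdp(X)\le\varepsilon .
\]
Therefore
\begin{equation}\label{eq:free}
\langle a,\mu\rangle\le\langle b,d\rangle-\log K+\beta\varepsilon .
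\end{equation}
Together with $\Tr[\rho\log\rho]\ge-\log(NK)$, this proves the first claim.

For the second, put $B(y)=\exp((\beta\hat A+\diag y)/2)$. By the Trotter formula, each entry of $B(y)$ is a limit of nonnegative combinations of exponentials of linear functions of $y$. Hence $\phi(y)=\E\log B(y)_{UV}$ is convex. Moreover $\phi(a)=-\frac12H(U,V)$, and
\[
\nabla\phi(a)=\sum_{u,v}B(a)_{uv}\nabla B(a)_{uv}=\tfrac12\nabla\Tr[B(a)^2]=\tfrac12\mu .
\]
Take $y_u=b_{i(u)}$. Convexity and \eqref{eq:free} give
\[
2\phi(y)\ge-H(U,V)+\log K-\beta\varepsilon .
\]
On the other hand, the symmetric matrix $B(y)$ is dominated by $\sigma^{1/2}$, as one sees from the power series after adding a constant to $b$. Also, the squared entries of $\sigma^{1/2}$ sum to one. Gibbs' inequality therefore gives
\[
\E\log\frac{B(y)_{UV}}{(\sigma^{1/2})_{IJ}}\le-H(U\mid I,V),\qquad
2\,\E\log(\sigma^{1/2})_{IJ}\le-H(I,J).
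\]
Combining the last two displays,
\[
2H(U\mid I,V)\le H(U,V)-H(I,J)-\log K+\beta\varepsilon .
\]
Finally, $H(U,V)=H(I,J)+H(V\mid I,J)+H(U\mid I,V)$ and $H(V\mid I,J)\le\log K$.
\end{proof}

\subsubsection{Algorithm summary}

Algorithm \ref{alg:entropic} first groups keypoints using $V$. It then splits the groups with increasingly accurate Gaussian observations of the vectors $x_u$.

\begin{algorithm}[ht]
\caption{Entropic recovery}\label{alg:entropic}
\begin{algorithmic}[1]
\State Solve \eqref{eq:reg} with $\beta=\sqrt{\log N}/\varepsilon$
\State Draw correlated samples $s_u^0$ from the laws of $V$ given $U=u$
\State Independently for $k=1,2,\dots$, as needed, draw correlated samples $s_u^k\sim\mathcal N(2^{k/2}x_u,\mathbf I)$
\State Let the level-$k$ cell of $u$ be $\{v:(s_v^0,\dots,s_v^k)=(s_u^0,\dots,s_u^k)\}$
\State Let $\tau(u)$ be the first level at which this cell contains no other keypoint of image $i(u)$
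\State Put $u,v$ in one track if $\tau(u)=\tau(v)$ and they share a cell at that level
\end{algorithmic}
\end{algorithm}

\subsection{Greedy recovery}

Beyond the threshold, keeping a match is a rare event, and a bound on average entropy no longer suffices. We use closed walks instead. Write $X^+$ for the entrywise positive part of $X$.

\begin{prop}\label{prop:track}
Let $(\log N)^{-1/2}\le\lambda\le2\log N$, and let $X$ be feasible with $\frac1K\sum_{u,v}A_{uv}X^+_{uv}\ge e^{-\lambda}$. In expected polynomial time one can find a nonempty track $S$ with
\[
\tfrac1K\sum_{u,v\in S}A_{uv}\ge\exp\big(-C\min(\lambda,\sqrt\lambda)\sqrt{\log N}\big)\,\mu(S).
\]
\end{prop}

\begin{proof}
\emph{Counting closed walks.} Put $c=e^{-\lambda}$ and $c_{ij}=(KW_{ij})^{-1}\sum_{u\in i,v\in j}A_{uv}X^+_{uv}\in[0,1]$. Set to zero the entries of $W$ and blocks of $A$ for which $c_{ij}<c^2$, leaving $d$ unchanged. The $W$-average of $c_{ij}$ was at least $c$, so the remaining entries of $W$ sum to at least $c/(1+c)$. Thus $\|\hat W\|\ge c/2$.

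Let $B_{uv}=\hat A_{uv}X^+_{uv}$ and $Z_s=\Tr B^{2s}$. By Cauchy--Schwarz, $\Psi(B)\ge c^4\hat W$ entrywise. For an integer $t\ge1$, chosen below, \eqref{eq:jensen} gives
\begin{equation}\label{eq:walks}
Z_t\ge c^{8t}K\Tr\hat W^{2t}.
\end{equation}
The sequence $Z_s$ is nonincreasing and log-convex, with $Z_0=NK$. Hence
\[
Z_t/Z_{t-1}\ge(Z_t/Z_0)^{1/t}\ge c^{10}N^{-1/t}/4 .
\]

\emph{Short lists.} Let $R=\lceil8c^{-8t}\rceil$. For each keypoint $w$, let $\cL_w$ consist of those $u$ for which
\[
(B^s)_{wu}\ge(\hat W^s)_{i(w)i(u)}/R>0\quad\text{for some }s\in\{t-1,t\}.
\]
By domination, $\cL_w$ has at most $2R$ keypoints in each image.

Draw a closed walk $u_0,\dots,u_{2t}=u_0$ with probability $Z_t^{-1}\prod_sB_{u_{s-1}u_s}$. For $s\in\{t-1,t\}$, domination and \eqref{eq:walks} give
\[
\Pr(u_s\notin\cL_{u_0})\le\frac1{RZ_t}\sum_{w,j}(\hat W^s)_{i(w)j}\sum_{u\in j}(B^{2t-s})_{wu}\le\frac{K\Tr\hat W^{2t}}{RZ_t}\le\frac18 .
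\]
They also give $\E\prod_sX_{u_{s-1}u_s}^{-1}\le\Tr\hat A^{2t}/Z_t\le c^{-8t}$. By Jensen's inequality and cyclic symmetry, $\E\log(1/X_{u_{t-1}u_t})\le4\lambda$. Call $(u,v)$ \emph{good} if $X_{uv}\ge c^{16}$. By Markov's inequality, with probability at least $1/2$ the pair $(u_{t-1},u_t)$ is good and lies in $\cL_{u_0}$.

Let $f_w$ be column $w$ of $B^{t-1}+B^t$, set to zero outside $\cL_w$. We have shown that
\[
\sum_w\sum_{(u,v)\text{ good}}\hat A_{uv}f_w(u)f_w(v)\ge Z_t/2,
\]
while $\sum_w\|f_w\|^2\le4Z_{t-1}$. So some $f_w$, normalized to a unit vector $f$, satisfies
\[
\sum_{(u,v)\text{ good}}\hat A_{uv}f_uf_v\ge\kappa_0:=c^{10}N^{-1/t}/32 .
\]

\emph{Choosing from the lists.} We construct random weights $G_u\ge0$ on $\cL_w$, at most one nonzero per image, with $\E G_u^2\le1$ and $\E G_uG_v\ge\gamma$ for good pairs in different images.

If $\lambda\ge1/32$, take $t=\lceil\sqrt{\log N/\lambda}\rceil$. Each image independently selects at most one member of its list, each with probability $1/(2R)$, and gives it weight $\sqrt{2R}$. Then $\gamma=1/(2R)$.

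If $\lambda<1/32$, take $t=\lceil\sqrt{\log N}/\lambda\rceil$ and $\theta^2=64\log(8R)$. For a standard Gaussian vector $g$, put $E_u=\exp(\theta\langle g,x_u\rangle/2-\theta^2/4)$. Let $G_u=E_u$ if $u$ maximizes $\langle g,x_u\rangle$ over the list of its image, and $G_u=0$ otherwise. Then $\E E_u^2=1$. A good pair has $X_{uv}\ge1-16\lambda\ge1/2$, so
\[
\E E_uE_v=e^{-\theta^2(1-X_{uv})/4}\ge e^{-4\lambda\theta^2}.
\]
Tilting by $E_uE_v$ moves the mean of $g$ to $\theta(x_u+x_v)/2$. For a competitor $u'$ of $u$, the variable $\langle g,x_u-x_{u'}\rangle$ then has mean at least $\theta/4$ and variance $2$. It is nonpositive with probability at most $e^{-\theta^2/64}=1/(8R)$. As $u$ and $v$ have at most $4R$ competitors, we may take $\gamma=\frac12e^{-4\lambda\theta^2}$.

In both cases $\kappa:=\gamma\kappa_0/2\ge\exp(-C\min(\lambda,\sqrt\lambda)\sqrt{\log N})$ and $\E G_u^4\le N^C$. Put $F_u=f_uG_u$. The variable $\langle F,\hat AF\rangle-\kappa\|F\|^2$ has mean at least $\kappa\ge N^{-C}$ and second moment at most $N^C$. It is therefore positive with probability at least $N^{-C}$, and we resample until it is.

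\emph{Taking a level set.} Put $h_u=F_u^2/d_{i(u)}$. Since $\sum A_{uv}\max(h_u,h_v)\le2\|F\|^2$, Cauchy--Schwarz gives
\[
\sum_{u,v}A_{uv}\min(h_u,h_v)\ge\frac{\langle F,\hat AF\rangle^2}{2\|F\|^2}\ge\frac{\kappa^2}2\sum_ud_{i(u)}h_u .
\]
Both sides are integrals over the sets $\{h>s\}$, $s>0$, which are tracks. One of these is nonempty and satisfies the claim with factor $\kappa^2/2$.
\end{proof}

\begin{algorithm}[ht]
\caption{Greedy recovery}\label{alg:greedy}
\begin{algorithmic}[1]
\While{the registered keypoints have $\mu$-measure at most $(e^{-\lambda}-e^{-2\lambda})/2$}
\State Find $S$ by Proposition \ref{prop:track}, with $2\lambda$ in place of $\lambda$
\State Register the previously unregistered keypoints of $S$ as one track, and delete their matches
\EndWhile
\State Give each remaining keypoint its own track
\end{algorithmic}
\end{algorithm}

\section{Hard instances}\label{sec:hard}

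\subsection{From codes to instances}

Let $\Omega$ be an $\F_2$-vector space of size $K$, and let $\Lin$ be the space of linear functions $\Omega\to\F_2$. A \emph{noisy code} is a linear space $\cC\supseteq\Lin$ of functions $\Omega\to\F_2$, together with a random element $e\in\cC$, such that the operator
\[
Tf(g)=\E f(g+e)
\]
on real functions on $\cC$ is positive semidefinite. Its \emph{correlation} is $c=\E(-1)^{e(x)}$, with $x$ uniform in $\Omega$. A \emph{transversal} is a set $S\subseteq\cC$ that meets each coset of $\Lin$ at most once. The \emph{retention} $\eta$ is the maximum of $\langle1_S,T1_S\rangle/|S|$ over nonempty transversals.

\begin{prop}\label{prop:sample}
If $|\cC|$ is large enough, there is a simple instance with full permutations, at most $|\cC|^5$ images and $K$ keypoints per image, such that $\opt\le\eta+C/K$ and $\sdp\ge c-C/K$. The SDP vectors are normalized sign vectors.
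\end{prop}

\begin{proof}
Put $G=|\cC|$ and $R=G^4$. The keypoints are the pairs $(g,r)\in\cC\times\{1,\dots,R\}$. An image is specified by a coset of $\Lin$ and an index $r$. Independently for each unordered pair of distinct images, draw $e$. If $g\mapsto g+e$ maps one coset to the other, record this permutation, and otherwise record nothing.

Give $(g,r)$ the vector $K^{-1/2}((-1)^{g(x)})_{x\in\Omega}$. These vectors are orthonormal within each image. Count matches as ordered pairs. Up to an error of at most $RG$, their expected number is $R^2G$ and the expected sum of their inner products is $cR^2G$.

Fix a registration. For each track, let $f(g)$ be the fraction of indices $r$ with $(g,r)$ in the track. Then $f$ sums to at most one on each coset, so it is an average of indicators of transversals. By convexity, $\langle f,Tf\rangle\le\eta\sum_gf(g)$. Summing over tracks, the expected number of kept matches is at most $\eta R^2G$.

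Each of these three quantities is a sum of at most $(RG/K)^2/2$ independent terms in $[-2K,2K]$. By Hoeffding's inequality, it deviates from its mean by more than $R^2G/K$ with probability at most $2e^{-R^2/(4K^2)}\le2e^{-G^6/4}$. There are at most $(RG)^{RG}=e^{5G^5\log G}$ registrations, so a union bound completes the proof.
\end{proof}

\subsection{Light corruption}

We need a noise that changes few values of a function, lies in a space of small dimension, and has small retention. We build it from indicators of hash buckets.

\subsubsection{Hash functions that preserve rank}

Let $\F$ be a finite field of characteristic two. For $I\subseteq\F^v$, let $\rk_D(I)$ be the rank of the moment matrix
\[
\Big(\sum_{x\in I}x^{a+b}\Big)_{a,b\in\{0,\dots,D-1\}^v},
\]
in multi-index notation with $0^0=1$. Clearly $\rk_D(I)\le|I|$. For a map $\gamma$, let $\gamma_*I$ be the set of points with an odd number of preimages in $I$. Then $(\gamma'\circ\gamma)_*=\gamma'_*\gamma_*$.

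\begin{prop}\label{prop:hash}
Let $v,k,h,n$ be positive integers, and let $q\ge4vkhn$ be a power of two. There are $q$ maps $\gamma:\F_{q^n}^v\to\F_q^{vk}$ such that, for every $I\subseteq\F_{q^n}^v$,
\[
\E_\gamma\rk_h(\gamma_*I)\ge\tfrac12\rk_{h^k}(I).
\]
\end{prop}

\begin{proof}
Write $\F_{q^n}=\F_q[t]/(E)$, and let $[y]$ be the representative of $y$ of degree less than $n$. For $\tau\in\F_q$ define
\[
\gamma_\tau(x)=\big([x_l^{h^j}](\tau)\big)_{1\le l\le v,\ 0\le j<k}.
\]
For $a\in\{0,\dots,h^k-1\}^v$, write $a_l=\sum_ja_{lj}h^j$ in base $h$, and put
\[
m_a(x)=\prod_{l,j}[x_l^{h^j}]^{a_{lj}}\in\F_q[t],\qquad M_{ab}=\sum_{x\in I}m_a(x)m_b(x).
\]
The entries of $M$ have degree at most $2vkhn\le q/2$. Modulo $E$, the matrix $M$ is the moment matrix of $I$, of rank $r=\rk_{h^k}(I)$. Evaluated at $\tau$, it is the moment matrix of $(\gamma_\tau)_*I$, of rank $r_\tau=\rk_h((\gamma_\tau)_*I)$.

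Choose an $r\times r$ minor of $M$ that is nonzero modulo $E$. It is a nonzero polynomial of degree at most $rq/2$. After invertible row operations over $\F_q$, at least $r-r_\tau$ rows of this submatrix vanish at $\tau$. The minor therefore vanishes at $\tau$ to order at least $r-r_\tau$. Hence $\sum_\tau(r-r_\tau)\le rq/2$.
\end{proof}

A single application with $v=1$ leaves too many buckets, because $q$ must exceed $n$. A second application shrinks the field. For an integer $k\ge2$, set
\[
h=2^k,\qquad D=h^{k^2}=2^{k^3},\qquad n=k^2+k+1 .
\]
Let $q$ be the least power of two with $q\ge4k^2hn$, and put $q_1=q^n$ and $K=q_1^D$.

Since $q_1\ge4kh^kD$, Proposition \ref{prop:hash} with parameters $(1,k,h^k,D)$ gives $q_1$ maps $\F_K\to\F_{q_1}^k$. With parameters $(k,k,h,n)$ it gives $q$ maps $\F_{q_1}^k\to\F_q^{k^2}$. The family $\Gamma$ of all $q_1q$ compositions satisfies
\begin{equation}\label{eq:odd}
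\E_{\gamma\in\Gamma}|\gamma_*I|\ge\tfrac14\rk_D(I)\qquad\text{for every }I\subseteq\F_K .
\end{equation}
The total number of buckets $\gamma^{-1}(b)$ is
\begin{equation}\label{eq:size}
q^{2k^2+k+2}=2^{2k^3+O(k^2\log k)}=D^{2+o(1)}.
\end{equation}

\subsubsection{Sets of low rank}

The next fact is a version of the usual decoding argument for binary BCH codes. Put $p_a(I)=\sum_{x\in I}x^a$, and let $\overline\F$ be the algebraic closure of $\F_K$.

\begin{prop}\label{prop:bch}
If $I\subseteq\F_K$ has $\rk_D(I)\le D/4$, there is a set $\Phi\subseteq\overline\F$ with $|\Phi|\le D/4$ and $p_a(I)=p_a(\Phi)$ for $0\le a<D$.
\end{prop}

\begin{proof}
Write $p_a=p_a(I)$. The first $D/4+1$ columns of $(p_{a+b})$ are dependent. So there is a monic polynomial $E=\sum_jE_jY^j$ of degree $r\le D/4$ with $\sum_jE_jp_{a+j}=0$ for $0\le a<D$. If $r=0$, take $\Phi=\emptyset$.

Otherwise define a linear functional $\ell$ on $\overline\F[Y]/(E)$ by $\ell(Y^a)=p_a$ for $a<r$. The recurrence shows that $\ell(Y^a)=p_a$ for all $a<D$. Since $p_{2a}=p_a^2$ and $2r\le D$, we get $\ell(y^2)=\ell(y)^2$ for every $y$. Thus $\ell$ vanishes on nilpotent elements, so $\ell(y)=\sum_\phi c_\phi y(\phi)$, summed over the distinct roots of $E$. Taking $y$ equal to one at $\phi$ and zero at the other roots gives $c_\phi=c_\phi^2$. Let $\Phi=\{\phi:c_\phi=1\}$.
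\end{proof}

\subsubsection{The code}

\begin{prop}\label{prop:light}
For every $k\ge2$ and $c\in(0,1)$, there is a noisy code on $\Omega=\F_K$ with dimension at most \eqref{eq:size}, correlation $c$, and retention at most $e^{-D}+c^{D/16}$.
\end{prop}

\begin{rem}
The analysis of \cite{Short} needs every character with a large eigenvalue to be a product of few coordinates. We need this only after restriction to a subcode containing $\Lin$. This weaker requirement permits the small dimension.
\end{rem}

\begin{proof}
Let $\cC$ be the span of the bucket indicators. Let $e$ be the sum of a random subfamily, in which each indicator is included independently with probability $p$, where $1-2p=c^{1/|\Gamma|}$. Every character of $\cC$ has the form $\chi_I(g)=(-1)^{\sum_{x\in I}g(x)}$ with $I\subseteq\F_K$. By \eqref{eq:odd}, its eigenvalue under $T$ satisfies
\begin{equation}\label{eq:eig}
0<\E\chi_I(e)=c^{\,\E_\gamma|\gamma_*I|}\le c^{\,\rk_D(I)/4}.
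\end{equation}
Taking singletons $I$ shows that the correlation is $c$.

Let $\cC_0$ consist of the functions $x\mapsto\operatorname{tr}(\sum_{a<D}b_ax^a)$, where $b_a\in\F_K$ and $\operatorname{tr}$ is the trace to $\F_2$. It contains $\Lin$. A set $I$ is orthogonal to $\cC_0$ exactly when $p_a(I)=0$ for all $a<D$. If $I$ is orthogonal to $\cC$, then $\rk_D(I)=0$ by \eqref{eq:odd}, so $I$ is orthogonal to $\cC_0$. Hence $\Lin\subseteq\cC_0\subseteq\cC$.

Put $r=D/4$. Let $\mathcal S$ be the set of restrictions to $\cC_0$ of characters $\chi_I$ with $\rk_D(I)\le r$. Proposition \ref{prop:bch} assigns to each $\chi\in\mathcal S$ a set $\Phi_\chi$ of size at most $r$. Distinct characters have different power sums, so they receive distinct sets.

A product of four members of $\mathcal S$ is trivial exactly when the symmetric difference of their sets has $p_a=0$ for all $a<D$. This symmetric difference has at most $D$ elements, so by the Vandermonde determinant the condition holds exactly when it is empty. It follows that $\sum_{\chi\in\mathcal S}b_\chi\chi$, with real coefficients, has the same second and fourth moments as $\sum_\chi b_\chi\prod_{\phi\in\Phi_\chi}\xi_\phi$, where the $\xi_\phi$ are independent uniform signs.

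Bonami's lemma \cite[Ch.~9]{OD} states that a real multilinear polynomial $F$ of degree at most $r$ in independent uniform signs satisfies $\E F^4\le9^r(\E F^2)^2$. So the Fourier projection $\Pi$ onto $\mathcal S$ satisfies $\|\Pi f\|_4\le3^{r/2}\|\Pi f\|_2$, for the uniform probability measure on $\cC_0$.

Let $S$ be a transversal. On any coset of $\cC_0$, its indicator $f$ has mean $\theta\le1/K$. H\"older's inequality gives $\|\Pi f\|_2^2=\E[f\,\Pi f]\le\theta^{3/4}\,3^{r/2}\|\Pi f\|_2$. Since $K\ge16^D$,
\[
\|\Pi f\|_2^2\le3^rK^{-1/2}\,\theta\le e^{-D}\theta .
\]
Applying $\Pi$ on every coset is the projection onto the characters of $\cC$ whose restrictions lie in $\mathcal S$. These characters therefore carry at most an $e^{-D}$ fraction of the squared norm of $1_S$. By \eqref{eq:eig}, all other characters have eigenvalue at most $c^{D/16}$.
\end{proof}

\subsection{Heavy corruption}

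For correlation at most $1/2$, a different code removes the $o(1)$ loss. For $r=1$ it is a version of the degree-two short code \cite{Short,BKS}.

\begin{prop}\label{prop:heavy}
For all $r,m\ge1$ there is a noisy code with $K=2^{rm}$, dimension at most $rm^2$, correlation at least $2^{-r}$, and retention at most $2K^{-1/24}$.
\end{prop}

\begin{proof}
Let $\Omega=(\F_2^m)^r$. Write a linear function as $y(x)=\sum_{l=1}^ry^l(x_l)$, and define
\[
(y*z)(x)=\sum_{l=1}^ry^l(x_l)\,z^l(x_l).
\]
This product is symmetric and bilinear, and $y*y=y$. Let $\cC$ be the span of all products, and let $e=y*z$ for independent uniform $y,z\in\Lin$. The dimension is at most $rm^2$, and the correlation is $(\frac12+2^{-m-1})^r$. Let $T_y$ denote averaging over cosets of the subspace $y*\Lin$. These operators are commuting orthogonal projections, and $T=\E_yT_y$.

Let $f=1_S$ for a transversal $S$ with $\langle f,Tf\rangle=2\delta|S|>0$. Draw $y_1,\dots,y_4\in\Lin$ uniformly subject to $y_1+y_2+y_3+y_4=0$. We bound in two ways the quantity
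\[
\Sigma=\E\sum_{g\in\cC}T_{y_1}f(g)\;T_{y_2}f(g)\;T_{y_3}T_{y_4}f(g).
\]

\emph{Lower bound.} The sets $Y_g=\{y:T_yf(g)\ge\delta\}$ have average density at least $\delta$ over $g\in S$. By Cauchy--Schwarz, a set of density $\theta$ contains all four $y_i$ with probability at least $\theta^4$. So $S'=\{g\in S:y_1,\dots,y_4\in Y_g\}$ satisfies $\E|S'|\ge\delta^4|S|$.

The cosets of $y_3*\Lin$ that meet $S'$ have total size at most $|S|/\delta$. Cauchy--Schwarz then gives $\langle1_{S'},T_{y_3}1_{S'}\rangle\ge\delta|S'|^2/|S|$. Since $T_{y_i}f\ge\delta1_{S'}$ for $i=1,2,4$,
\[
\Sigma\ge\delta^4\,\E|S'|^2/|S|\ge\delta^{12}|S| .
\]

\emph{Upper bound.} We have $T_{y_3}T_{y_4}=T_{y_1+y_2}T_{y_3}$, and $y_3$ is independent of $y_1,y_2$. So the third factor in $\Sigma$ may be replaced by $T_{y_1+y_2}Tf(g)$. Now substitute $g\mapsto g+y_1*y_2$. The first two factors are unchanged. Since $y_1*y_2=y_1+y_1*(y_1+y_2)$, we obtain
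\[
\Sigma=\E\sum_gT_{y_1}f(g)\;T_{y_2}f(g)\;T_{y_1+y_2}Tf(g+y_1).
\]
For a coset $g_0+\Lin$, define kernels on $\Lin\times\Lin$, with values in $[0,1]$, by
\[
G(z,z')=T_{z+z'}f(g_0+z),\qquad G'(z,z')=T_{z+z'}Tf(g_0+z).
\]
With $z,z',z''$ independent and uniform, this coset contributes
\[
K\,\E\big[G(z,z')G(z,z'')G'(z',z'')\big]\le K\,\E[G^2]\,\sqrt{\E[G'^2]}\le K\,\E[G]\,\sqrt{\E[G']} .
\]
Every translate of $f$ has mean at most $1/K$ on each coset, so $\E G'\le1/K$. The numbers $K\,\E G$ sum to $|S|$ over the cosets. Thus $\Sigma\le K^{-1/2}|S|$, and $\delta\le K^{-1/24}$.
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:high}}\label{app:high}

\begin{proof}
The output is a registration by the definition of $\tau$. Call a match $(u,v)$ \emph{broken} if $u$ and $v$ first lie in different cells at a level $k\le\min(\tau(u),\tau(v))$.

We first bound lost matches in terms of broken ones. Fix a measurement $(i,j,Q)$ and a match $(u,v)$ that is neither kept nor broken. Then $\tau(u)\ne\tau(v)$, say $\tau(u)<\tau(v)$. The level-$\tau(u)$ cell of $u$ contains $v$, and hence also another keypoint $v'\in j$.

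We claim that $v'$ is unmatched or that its match $(u',v')$ is broken. Indeed, $u'$ is not in this cell, so $u'$ and $v'$ first separate at a level $k\le\tau(u)<\tau(v')$. At all earlier levels $u'$ shares a cell with $u$, so $k\le\tau(u')$ as well.

The cells at which distinct keypoints $u\in i$ stop are disjoint, so each $v'$ is charged at most once. Treating the case $\tau(v)<\tau(u)$ symmetrically, we find
\[
K-\#\{\text{kept}\}\le3\,\#\{\text{broken}\}+3\,(K-\operatorname{nnz}(Q)).
\]
The mean of $K-\operatorname{nnz}(Q)$ is at most $\varepsilon K$. It remains to bound $\frac1K\sum A_{uv}\Pr((u,v)\text{ is broken})$.

At level $0$ we have $\alpha_{uv}=\rho_{uv}/\sqrt{\mu_u\mu_v}$, so $\frac1K\sum A_{uv}\alpha_{uv}=\Tr[\hat A\rho]$. By \eqref{eq:corr}, Cauchy--Schwarz and Proposition \ref{prop:entropy}, this level contributes at most $\sqrt{8(\varepsilon+\beta^{-1}\log N)}$.

Let $m_u$ be the number of keypoints of image $i(u)$ in the level-$0$ cell of $u$. Since $\mu$ is constant on each image,
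\[
\E[m_u\mid s_u^0=w]\le\sum_{u'\in i(u)}\frac{\Pr(s_{u'}^0=w)}{\Pr(s_u^0=w)}=\frac1{\Pr(U=u\mid I=i(u),V=w)} .
\]
By Jensen's inequality, $\sum_u\mu_u\E\log m_u\le H(U\mid I,V)\le\beta\varepsilon$.

The event $\tau(u)\ge k$ depends only on levels below $k$. For $k\ge2$, its probability given level $0$ is at most $\min(1,m_ue^{-2^{k-3}})$, by \eqref{eq:corr} at level $k-1$. So the probability that $(u,v)$ is broken at a positive level is at most
\[
|x_u-x_v|\sum_{k\ge1}2^{k/2}\Pr(\tau(u)\ge k)\le C|x_u-x_v|\sqrt{1+\E\log m_u}.
\]
We have $\frac1K\sum A_{uv}|x_u-x_v|^2\le2\varepsilon$ and $\frac1K\sum_vA_{uv}\le\mu_u$. By Cauchy--Schwarz, the positive levels contribute at most $C\sqrt{\varepsilon(1+\beta\varepsilon)}$. Substituting $\beta=\sqrt{\log N}/\varepsilon$ proves the bound. The same tail estimate shows that the expected number of levels is $O(\log\log(NK))$.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}

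\begin{proof}
Deleting the matches at a set of measure $\theta$ lowers $\frac1K\sum A_{uv}X^+_{uv}$ by at most $2\theta$, and changes neither $W$ nor $\mu$. So this sum is at least $e^{-2\lambda}$ whenever Proposition \ref{prop:track} is applied. Registered keypoints have no matches, so removing them from $S$ preserves its guarantee and leaves it nonempty. The loop therefore ends after at most $NK$ rounds, with
\[
\val(\cR)\ge\tfrac12(e^{-\lambda}-e^{-2\lambda})\exp\big(-C\min(\lambda,\sqrt\lambda)\sqrt{\log N}\big).
\]
The prefactor is at least $\lambda e^{-2\lambda}/2$, which is absorbed by the exponential in the stated range of $\lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:gap}}

\begin{proof}
In Proposition \ref{prop:sample}, replace each vector by its tensor square. The new vectors are feasible and have nonnegative inner products. They are still normalized sign vectors, so squared distances are proportional to Hamming distances and satisfy the triangle inequality. When $c\ge C/K$, their value is at least $(c-C/K)^2$, by Jensen's inequality.

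Suppose $\lambda\le2$. Take the largest $k$ for which \eqref{eq:size} is at most $\frac15\log_2N$. Then $\log_2\log_2N=2k^3+O(k^2\log k)$, so $D=(\log N)^{1/2-o(1)}$. We show that $\opt\le Ce^{-\lambda D/64}$ can be achieved. For $\lambda<1/D$, any consistent instance will do. Otherwise apply Propositions \ref{prop:light} and \ref{prop:sample} with $c=e^{-\lambda/4}$. Since $K\ge16^D$, for large $N$ we have $(c-C/K)^2\ge e^{-\lambda}$, and
\[
\opt\le e^{-D}+e^{-\lambda D/64}+C/K\le Ce^{-\lambda D/64}.
\]

Suppose $\lambda\ge2$. Decreasing $\lambda$ by at most a constant factor, we may assume that $\lambda/\log N$ is below any given absolute constant. Put $r=\lfloor\lambda/2\rfloor$ and $m=\lfloor\sqrt{\log_2N/(5r)}\rfloor$, so that $m$ is large. Apply Propositions \ref{prop:heavy} and \ref{prop:sample}. The SDP value is at least $(2^{-r}-C2^{-rm})^2\ge e^{-2r}\ge e^{-\lambda}$, while $\opt\le C2^{-rm/24}$. Finally, $rm\ge\sqrt{\lambda\log N}/C$.
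\end{proof}

\section{Proof of Corollary \ref{cor:ug}}\label{app:ug}

\begin{proof}
We equalize the lengths of the SDP vectors by replicating labels, as in \cite{KRT}. Suppose the game has $k$ labels and an SDP solution of value $c$, and put $m_u=|z_u|^2$. The triangle inequalities give $0\le\langle z_u,z_v\rangle\le\min(m_u,m_v)$.

Replace label $u$ by the keypoints $(u,s)$, $1\le s\le\lfloor Km_u\rfloor$, with vectors $(z_u/|z_u|)\otimes e_s$, where the $e_s$ are orthonormal. Pad each image to $K$ keypoints using new orthogonal vectors. Whenever a constraint matches $u$ to $v$, match $(u,s)$ to $(v,s)$ if both exist. The resulting strong SDP value is at least
\[
\sum_{u,v}A_{uv}\frac{\langle z_u,z_v\rangle^2}{\sqrt{m_um_v}}-\frac kK\ge c^2-\frac kK,
\]
by Cauchy--Schwarz and $\sum A_{uv}\sqrt{m_um_v}\le1$. With polynomially large $K$, value $1-\varepsilon$ thus becomes at least $1-3\varepsilon$, and value $e^{-\lambda}$ becomes at least $e^{-3\lambda}$. Apply Theorem \ref{thm:high} or \ref{thm:low}.

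Order the resulting tracks at random. Give each variable the label of its keypoint in the earliest track that meets it, or any label if that keypoint is padding. If $\theta K$ matches of a constraint are kept, its two images meet at most $(2-\theta)K$ tracks. The constraint is then satisfied with probability at least $\theta/(2-\theta)\ge\max(\theta/2,\,2\theta-1)$. This proves the algorithmic bounds.

For Theorem \ref{thm:gap}, take $z_u=x_u/\sqrt K$. The permutations in Proposition \ref{prop:sample} commute with adding a linear function. Hence the $K$ translates of a labeling form a registration of the same value, and the value of the game is at most $\opt$.

Finally, the gap problem is decided by approximating the SDP value. The reduction above allows partial permutations as constraints. Splitting each $d$-to-1 constraint into $d$ of them divides the value of every labeling by $d$, which gives the last claim.
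\end{proof}

\begin{thebibliography}{99}
\bibitem{ABS} S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 2015.
\bibitem{Short} B. Barak, P. Gopalan, J. H{\aa}stad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. \emph{SIAM J. Comput.}, 2015.
\bibitem{BHHRRS} B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer. Rounding parallel repetitions of unique games. \emph{FOCS}, 2008.
\bibitem{BKS} B. Barak, P. Kothari, and D. Steurer. Small-set expansion in shortcode graph and the 2-to-2 conjecture. \emph{ITCS}, 2019.
\bibitem{CL} Y. Cai and M. Lindsey. Non-Euclidean dual gradient ascent for entropically regularized linear and semidefinite programming. arXiv:2506.09711, 2025.
\bibitem{CMM} M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for unique games. \emph{STOC}, 2006.
\bibitem{CGH} Y. Chen, L. Guibas, and Q. Huang. Near-optimal joint object matching via convex relaxation. \emph{ICML}, 2014.
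\bibitem{GT} A. Gupta and K. Talwar. Approximating unique games. \emph{SODA}, 2006.
\bibitem{GK} V. Guruswami and S. Kopparty. Explicit subspace designs. \emph{Combinatorica}, 2016.
\bibitem{GUV} V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 2009.
\bibitem{Hol} T. Holenstein. Parallel repetition: simplification and the no-signaling case. \emph{Theory of Computing}, 2009.
\bibitem{HG} Q. Huang and L. Guibas. Consistent shape maps via semidefinite programming. \emph{Computer Graphics Forum}, 2013.
\bibitem{HL} V. Huroyan and G. Lerman. Recovery theory for projected power iterations in permutation synchronization. arXiv:2609.09502, 2026.
\bibitem{KM} D. Kane and R. Meka. A PRG for Lipschitz functions of polynomials with applications to sparsest cut. \emph{STOC}, 2013.
\bibitem{KRT} J. Kempe, O. Regev, and B. Toner. Unique games with entangled provers are easy. \emph{SIAM J. Comput.}, 2010.
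\bibitem{Khot} S. Khot. On the power of unique 2-prover 1-round games. \emph{STOC}, 2002.
\bibitem{KV} S. Khot and N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. \emph{J. ACM}, 2015.
\bibitem{LSL} S. Li, Y. Shi, and G. Lerman. Fast, accurate and memory-efficient partial permutation synchronization. \emph{CVPR}, 2022.
\bibitem{LS} M. Lindsey and Y. Shi. Fast entropy-regularized SDP relaxations for permutation synchronization. arXiv:2506.20191, 2025.
\bibitem{Ling} S. Ling. Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods. \emph{Appl. Comput. Harmon. Anal.}, 2022.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{TwoOne} OpenAI. Perfect completeness for 2-to-1 games. Preprint, github.com/openai/math, 2026.
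\bibitem{UGT} OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.
\bibitem{Ste} D. Steurer. Subexponential algorithms for $d$-to-1 two-prover games and for certifying almost perfect expansion. Manuscript, 2010.
\bibitem{TU} A. Ta-Shma and C. Umans. Better condensers and new extractors from Parvaresh--Vardy codes. \emph{CCC}, 2012.
\bibitem{Tre} L. Trevisan. Approximation algorithms for unique games. \emph{Theory of Computing}, 2008.
\end{thebibliography}

\end{document}
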